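\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}
\newtheorem*{assS}{Assumption S}
\newtheorem*{assR}{Assumption R}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constrained Information Design with Observable Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

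\begin{document}
\maketitle

\begin{abstract}
We study two-period screening under limited commitment with $N$ types and
transfers of either sign, assuming that incentives can be made strict. Because
the principal observes the payment, a solution of the virtual-surplus program
can be implemented only if it passes a rank test \citep{ds24}. We determine what
happens when the test fails. Iterating the test decides whether an optimal
mechanism for a risk-neutral agent exists. If none does, the iteration stops at
a depth $d\le N-2$. When the agent has small risk aversion $r$, the principal
loses $\kappa\sqrt r+o(\sqrt r)$, and we give a formula for $\kappa\ge0$. The
loss is $O(r)$ exactly when a risk-neutral optimum exists. Otherwise, under a
second-order condition that always holds with finitely many allocations, its
exact order is $r^{1-2^{-d}}$. Under single crossing, every depth from $1$ to
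$N-2$ occurs, although finite depths above one are nongeneric. Also under single
crossing, when a risk-neutral optimum exists, the number of posteriors it needs
is in the worst case exactly $\max\{2N-1,3N-6\}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We determine what a principal with limited commitment can achieve when no
transfers implement the solution of his virtual-surplus program. \citet{ds24}
cast two-period screening as a constrained information design problem. With
transferable utility and single crossing, they substitute out the transfers and
maximize virtual surplus subject to monotonicity. With $N$ types, this takes at
most $2N-1$ posteriors. They also find a difficulty in putting the transfers
back. The principal sees what the agent pays, so the payment cannot tell him
more than the posterior he is meant to hold. Suitable transfers exist if and only
if the vector of expected payments lies in the span of the likelihood vectors of
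the posteriors. This \emph{rank test} can fail, contrary to a claim in
\citet{bs07}. Its failure raises three questions:
\begin{enumerate}
\item Does an optimal mechanism exist at all?
\item If one does, how many posteriors does it need?
\item If none does, what does this cost the principal once the agent is
slightly averse to risk?
\end{enumerate}
The following example shows that the third question has an unusual answer.

\begin{example}[Selling to a buyer who dislikes targeting]\label{ex:main}
A buyer's value for a good is equally likely to be any of $b_i=(i-1)/(N-1)$,
$i=1,\dots,N$. In period 1, a mechanism determines whether she gets the good,
$q\in\{0,1\}$, and what she pays. In period 2, the seller picks a profile $\nu$,
a probability vector over types, with which to target her. Let
$\chi(\nu)=N\sum_j\nu_j^2-1$ measure how sharp the profile is. Before payments,
the buyer and the seller get
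\[
u_i=b_iq-(1+c)\chi(\nu),\qquad v_i=2(N\nu_i-1)-\chi(\nu),
\]
where $c>1/4$. The seller's best response is to set $\nu$ equal to his
posterior $\mu$. This earns him $\chi(\mu)$, so information has net cost
$c\chi(\mu)$.

The virtual-surplus program has a unique solution. It discloses only whether
trade occurs, and type $i$ trades with probability
$Q_i=\frac12+\frac{2b_i-1}{8c}$. Up to a constant, her expected payment must be
$\frac{i(i-1)}{8c(N-1)^2}$, which is strictly convex in $Q_i$. But a payment
that reveals nothing beyond $q$ has an expectation that is affine in $Q_i$. The
rank test therefore fails whenever $N\ge3$.

The seller can come close. He splits each of the two posteriors into two nearby
ones, at distance $\eta$ from it, and adds a surcharge of order $1/\eta$ at one
and a rebate of the same size at the other. This restores the expected payments
at an informational cost of $c\eta^2$. With a risk-neutral buyer, the value of
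the program is thus approached but not attained. If the buyer has absolute risk
aversion $r$, the lottery costs a further amount of order $r/\eta^2$, and the
two costs balance at order $\sqrt r$. Our results show that no mechanism does
better to leading order. The seller loses
\begin{equation}\label{eq:example}
\kappa\sqrt r+o(\sqrt r),\qquad
\kappa^2=\frac{(N^2-1)(N^2-4)}{5760\,c\,(N-1)^4}.
\end{equation}
His payoff has infinite slope at risk neutrality, whereas under commitment the
effect of risk aversion is $O(r)$. The constant vanishes with two types, and it
has a positive limit as the grid of types becomes fine.
\end{example}

Our general results allow any continuous payoffs and compact allocation sets.
Throughout, transfers may have either sign, and some mechanism satisfies the
agent's constraints strictly (Assumption S).

Theorem \ref{thm:test} answers the first question. Testing one solution is not
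enough, because mixing solutions enlarges the span and also changes the payments
that the span must contain. We therefore discard the solutions whose payments
lie outside the span generated by \emph{all} solutions, and repeat with those
that remain. An optimal mechanism exists if and only if some solution is never
discarded. Otherwise, the last ones are discarded in a round $d\le N-2$, which
we call the \emph{depth}.

Theorems \ref{thm:sqrt} and \ref{thm:depth} answer the third question. The loss
from risk aversion is always $\kappa\sqrt r+o(\sqrt r)$, with $\kappa\ge0$ given
by a minimax formula. It is $O(r)$ if and only if a risk-neutral optimum exists.
If none exists and a second-order condition holds (Assumption R), the loss has
exact order $r^{1-2^{-d}}$. The number of rounds of the rank test thus fixes the
exponent, and only the exponents $\frac12,\frac34,\frac78,\dots$ can arise.

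Section \ref{sec:applications} specializes to single crossing. Theorem
\ref{thm:count} answers the second question: the worst-case number of posteriors
is exactly $\max\{2N-1,3N-6\}$. Propositions \ref{prop:all} and
\ref{prop:generic} show that every depth up to $N-2$ occurs, and that depth one
is the only finite depth that survives generic perturbations of the types.

\paragraph{Related Literature:} The model and the rank test are those of
\citet[Section 4.1 and Proposition B.1]{ds24}, who build on \citet{bs07},
\citet{lt19} and \citet{ds22}. Under single crossing, they bound the number of
posteriors by $3N-1$ in the principal's problem, with or without transfers. For
the virtual-surplus program with monotonicity constraints their bound is $2N-1$,
and \citet{bs07} have an analogous result. Theorem \ref{thm:count} lowers the
first bound to its exact value when utility is transferable. It also shows that
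the second bound carries over to the principal's problem if and only if $N\le5$.

The closest other work is \citet{bp26}. In auctions followed by an aftermarket,
as in \citet{dw20}, they show that outcomes attainable with hidden transfers can
be approximated, in approximate equilibrium, with public transfers. They collect
large payments in a rare revealing event, a device that they relate to
\citet{cm88}. Observation \ref{obs:nogap} below is the same idea, and we claim no
novelty for it. Our results concern whether the limit is attained and how costly
it is to approach. \citet{eem25} study a different problem, that of minimizing
the information revealed by an auction's price. For risk-averse buyers under
commitment, see \citet{mr84}.

Three ideas come from outside economics. The iterated test is a form of facial
reduction \citep{bw81}, and exponents of the form $2^{-d}$ appear in the error
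bounds of \citet{st00} for linear matrix inequalities. Those bounds are one-sided
for a given instance, whereas Theorem \ref{thm:depth} gives matching bounds in
every environment that it covers. The formula for $\kappa$ is in the spirit of
the theorem of \citet{el52} on optimal experimental design, with payments in the
role of an unbiased estimator. Finally, Lemma \ref{lem:support} adapts the usual
proof of Steinitz's theorem on positive spanning sets \citep[see][]{re65}.

\section{The screening problem with observable payments}\label{sec:model}

\paragraph{Primitives:} An agent has a private type
$i\in\Omega=\{1,\dots,N\}$, where $N\ge2$, drawn from a full-support prior $p$.
On $\R^N$ we use the inner product $\ip fg=\sum_ip_if_ig_i$ and its norm, and
$\one$ is the vector of ones. The \emph{likelihood vector} of a posterior
$\mu\in\Delta(\Omega)$ is $\ell=(\mu_i/p_i)_i$. Thus $\ip z\ell$ is the posterior
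mean of $z\in\R^N$.

In period 1, a mechanism determines an allocation $a_1\in A_1$ and a payment
$x\in\R$. The principal observes both, along with an output message. In period 2,
he chooses $a_2\in\mathcal A(a_1)\subseteq A_2$. The sets $A_1,A_2$ are compact
metric spaces, and $\mathcal A$ is a continuous correspondence with nonempty
compact values and graph $A$. Given continuous $u,v:A\to\R^N$, the principal gets
$v_i(a)+x$. The agent gets $w_r(u_i(a)-x)$, or $0$ if she does not participate.
Here $w_0(y)=y$ and, for $r>0$,
\[
w_r(y)=w(ry)/r .
\]
The function $w:\R\to\R$ is twice continuously differentiable, with $w(0)=0$,
$w'(0)=1$, $w''(0)=-1$, $w'>0$ and $0\le-w''/w'\le K$ for some constant $K$. So
$r$ is the coefficient of absolute risk aversion at the outside option. Constant
absolute risk aversion is the case $w(y)=1-e^{-y}$.

An \emph{outcome} is a pair $(\mu,a)$ in which $a_2$ is a best response of the
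principal to $a_1$ and $\mu$. The set $X$ of outcomes is compact.

\paragraph{The program:} Following the revelation principle of \citet{ds22}, a
\emph{mechanism} is a compactly supported distribution $\pi$ on $X\times\R$ that
is Bayes plausible, $\E_\pi[\ell]=\one$. A report $j$ generates $(\mu,a,x)$ with
density $\ell_j$ relative to $\pi$. The principal solves\footnote{Two conventions
differ from the statement of the problem in \citet{ds24}. We let the mechanism
break the principal's period-2 ties at random. We also let transfers have either
sign, as they do in their relaxed program and their rank test. The bound on
payments may vary from one mechanism to another.}
\begin{align}
V(r)=\sup_\pi\ &\E_\pi\big[\ip{v(a)}{\ell}+x\big]\tag{$\mathcal P_r$}\\
\text{s.t. }\ &\E_\pi[\ell_i\,w_r(u_i(a)-x)]\ge0\quad\text{for all }i,\notag\\
&\E_\pi[(\ell_i-\ell_j)\,w_r(u_i(a)-x)]\ge0\quad\text{for all }i\ne j.\notag
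\end{align}
When $r=0$, the objective and the constraints depend on $\pi$ only through its
\emph{reduced form} $\xi=(\tau,t)$. Here $\tau$ is the marginal on $X$, and
$t=\E_\pi[x\ell]$ lists the expected payment after each report. If payments were
hidden from the principal in period 2, then $t\in\R^N$ could be chosen
independently of the Bayes plausible distribution $\tau$:
\begin{align}
V^*=\max_{\xi=(\tau,t)}\ &\Pi(\xi)\equiv\E_\tau\ip{v(a)}{\ell}+\ip\one t
\tag{$\mathcal H$}\\
\text{s.t. }\ &\E_\tau[\ell_iu_i(a)]-t_i\ge0\quad\text{for all }i,\notag\\
&\E_\tau[(\ell_i-\ell_j)u_i(a)]-t_i+t_j\ge0\quad\text{for all }i\ne j.\notag
\end{align}
Under single crossing, $\mathcal H$ is the virtual-surplus program (Lemma
\ref{lem:virtual}). Let $F_0$ be its feasible set and $F_1$ its set of solutions,
and let $L(\xi)=V^*-\Pi(\xi)$ be the \emph{loss}. Both sets are convex.
Participation bounds each $t_i$ from above, and a bound on the loss bounds
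$\ip\one t$ from below. Hence the sublevel sets of $L$ in $F_0$ are compact, with
the weak$^*$ topology for $\tau$, and $F_1$ is nonempty and compact.

Let $W(\tau)\subseteq\R^N$ be the span of the likelihood vectors in the support
of $\tau$. For a set $F$ of pairs, let $W(F)$ be the sum of the subspaces
$W(\tau)$ over $(\tau,t)\in F$. We say that $\xi$ is \emph{implementable} if it
is the reduced form of a mechanism.

\begin{observation}[The rank test of \citealp{ds24}]\label{obs:rank}
The pair $(\tau,t)$ is implementable if and only if $t\in W(\tau)$. In that case,
payments can be chosen with $|x|\le C_\tau\|t\|$, where $C_\tau$ depends only on
$\tau$.
\end{observation}
Indeed, $\E_\pi[x\ell]$ always lies in $W(\tau)$. Conversely, the self-adjoint
map $z\mapsto\E_\tau[\ip z\ell\ell]$ has kernel $W(\tau)^\perp$. It is therefore
invertible on $W(\tau)$, and a payment of the form $x=\ip z\ell$ works.

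\paragraph{Assumptions:} The first assumption is maintained throughout the paper.
\begin{assS}
Some $\bar\xi=(\bar\tau,\bar t)\in F_0$ satisfies all participation and incentive
constraints strictly.
\end{assS}
After mixing in a little full disclosure, we may take $W(\bar\tau)=\R^N$, and we
do so. Every mixture that puts positive weight on $\bar\xi$ then passes the rank
test. Mixing a solution with a small weight on $\bar\xi$ gives the following.
\begin{observation}[No gap under risk neutrality]\label{obs:nogap}
$V(0)=V^*$. Hence $\mathcal P_0$ has an optimal mechanism if and only if some
solution of $\mathcal H$ is implementable.
\end{observation}
The second assumption is used only where stated. It says that moving away from
the optimal outcomes has at least a second-order cost. We measure the distance
between two outcomes by $\|\ell-\ell'\|+\|u(a)-u(a')\|+\|v(a)-v(a')\|$.
\begin{assR}
There are a constant $c_R>0$ and a set $\Gamma\subseteq X$ such that
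\[
L(\tau,t)\ge c_R\,\E_\tau\big[\dist((\mu,a),\Gamma)^2\big]
\quad\text{for all }(\tau,t)\in F_0 .
\]
The set $\Gamma$ is a finite union of sets $P\times\{a\}$, where each $P$ is a
polytope of posteriors whose likelihood vectors lie in $W(F_1)$.
\end{assR}
In Example \ref{ex:main}, Assumption R holds with $\Gamma$ consisting of two
points. We prove the next observation in Appendix \ref{app:main}.
\begin{observation}[Finite allocation sets]\label{obs:finite}
If $A$ is finite, then Assumption R holds.
\end{observation}

\section{Main results}\label{sec:main}

\paragraph{Iterating the rank test:} Put $W_0=\R^N$. For $k\ge1$, as long as
$F_k$ is nonempty, define
\begin{equation}\label{eq:iteration}
W_k=W(F_k),\qquad F_{k+1}=\{(\tau,t)\in F_k:\ t\in W_k\}.
\end{equation}
Round $k$ discards the solutions whose payments could not be collected even with
the posteriors of all the solutions that remain.

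\begin{definition}[Depth]
The \emph{depth} $d$ is the largest $k$ for which $F_k$ is nonempty. We set
$d=\infty$ if every $F_k$ is nonempty.
\end{definition}

\begin{theorem}[Existence of an optimal mechanism]\label{thm:test}
Under Assumption S, $\mathcal P_0$ has an optimal mechanism if and only if
$d=\infty$. If $d$ is finite, then $1\le d\le N-2$.
\end{theorem}

In particular, an optimum always exists with two types. One also exists under
commitment, that is, when the period-2 choice is trivial. In that case, any
solution can be refined to full disclosure without changing payoffs, and it then
passes the rank test.

\subsection{The cost of slight risk aversion}

Observation \ref{obs:nogap} relies on the agent's indifference to large
lotteries. To price those lotteries, define
\begin{equation}\label{eq:Z}
Z=\Big\{z\in\R^N:\ \tfrac12\E_\tau\big[\ip z\ell^2\big]\le L(\tau,t)
\ \text{ for all }(\tau,t)\in F_0\Big\}.
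\end{equation}
Suppose the principal were offered a bonus of half the squared posterior mean of
$z$. Then $z\in Z$ if and only if this bonus would not raise the value of
$\mathcal H$. The set $Z$ contains $0$ and is orthogonal to $W_1$. It is compact
because $W(\bar\tau)=\R^N$.

\begin{theorem}[Square-root law]\label{thm:sqrt}
Under Assumption S,
\[
\lim_{r\downarrow0}\frac{V^*-V(r)}{\sqrt r}=\kappa
\equiv\min_{(\tau,t)\in F_1}\ \max_{z\in Z}\ \ip zt .
\]
\end{theorem}

The constant measures the part of the payment vector that the optimal posteriors
miss, weighted by the cost of disclosure in that direction. It is computed from
$\mathcal H$ alone, so the shape of $w$ plays no role at this order.

The lower bound has a short explanation. Up to smaller terms, risk aversion adds
$\frac r2\E[x^2]$ to the loss, and for $z\in Z$,
\begin{equation}\label{eq:amgm}
L(\xi)+\tfrac r2\E[x^2]\ \ge\ \tfrac12\E\big[\ip z\ell^2+rx^2\big]
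\ \ge\ \sqrt r\,\E\big[x\ip z\ell\big]\ =\ \sqrt r\,\ip zt .
\end{equation}
For the upper bound, we run a solution of $\mathcal H$ with no payments most of
the time. We collect its payments in a second mechanism, which is used with
probability of order $\sqrt r$. A duality argument selects the second mechanism.

\begin{example}[Example \ref{ex:main} continued]
Appendix \ref{app:examples} shows that $Z$ is the ball of radius $\sqrt{2c}$ in
the orthogonal complement of $\spn\{\one,Q\}$. Hence
$\kappa=\sqrt{2c}\,\dist(t,\spn\{\one,Q\})$. The last factor is the standard
deviation of the residual in a regression of expected payments on probabilities
of trade. Evaluating it gives \eqref{eq:example}.
\end{example}

\subsection{Refined rates}

The constant $\kappa$ vanishes when $d\ge2$, because some solution then has
$t\in W_1$. An optimal mechanism may nevertheless fail to exist. The next theorem
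gives the rate in that case.

\begin{theorem}[The depth determines the exponent]\label{thm:depth}
Under Assumption S, the following hold as $r\downarrow0$.
\begin{enumerate}
\item If $d=\infty$, then $|V^*-V(r)|=O(r)$.
\item If $d<\infty$, then $(V^*-V(r))/r\to\infty$ and
$V^*-V(r)=O(r^{1-2^{-d}})$.
\item If $d<\infty$ and Assumption R holds, then there are constants
$0<\underline C\le\overline C$ such that, for all small $r$,
\[
\underline C\,r^{1-2^{-d}}\ \le\ V^*-V(r)\ \le\ \overline C\,r^{1-2^{-d}} .
\]
\end{enumerate}
\end{theorem}

Under Assumption R, therefore, $\kappa>0$ if and only if $d=1$.

The mechanism that attains the rate runs the test backwards. It mostly uses a
solution from $F_d$. The payments of that solution are collected in a rare
branch, which uses a solution from $F_{d-1}$. This branch loses no surplus, but
it needs payments of its own. Those are collected in a still rarer branch from
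$F_{d-2}$, and so on. Only the last branch, which uses $\bar\xi$, departs from
$F_1$.

For the converse, we show that under Assumption R every feasible mechanism for a
risk-neutral agent obeys
\begin{equation}\label{eq:tradeoff}
L(\xi)\,\big(1+\E[x^2]\big)^{2^d-1}\ \ge\ c_1
\end{equation}
for a constant $c_1>0$. Part 3 fails without Assumption R. Example \ref{ex:flat}
shows that every exponent in $(\frac12,1)$ can then occur at depth one.

\section{Applications}\label{sec:applications}

We now turn to the setting in which the rank test was introduced.

\begin{definition}[Single crossing]
The environment satisfies \emph{single crossing} if $u_i(a)=b_iq(a)+h(a)$, where
$b_1<\dots<b_N$, the functions $q$ and $h$ are continuous, and $q\ge0$.
\end{definition}

This is the condition of monotonic expectational differences used by
\citet{ds24}, with distinct $b_i$ and with payoffs measured from the outside
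option. Given $\tau$, let $Q=\E_\tau[q\ell]$, so that $Q_i$ is the expected value
of $q$ after report $i$. With $Q_0=0$, define
\[
(TQ)_i=\sum_{k\le i}b_k(Q_k-Q_{k-1}),\qquad
\psi_i=b_i-(b_{i+1}-b_i)\frac{\sum_{k>i}p_k}{p_i},
\]
where $\psi_N=b_N$. The \emph{virtual surplus} of an outcome is
$\ip{v(a)+q(a)\psi}{\ell}+h(a)$. The next lemma collects standard facts.

\begin{lemma}\label{lem:virtual}
Assume single crossing.
\begin{enumerate}
\item A Bayes plausible $\tau$ is part of a pair in $F_0$ if and only if $Q$ is
nondecreasing. The unique best payments are then $t=TQ+\E_\tau[h\ell]$, and with
them $\Pi$ equals expected virtual surplus. Assumption S holds if some $\tau$ has
a strictly increasing $Q$.
\item Such a pair $(\tau,t)$ is implementable if and only if $TQ\in W(\tau)$.
Moreover, $\spn\{\one,Q\}\subseteq W(\tau)$, and $TQ\in\spn\{\one,Q\}$ if and
only if $Q$ takes at most two values.
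\end{enumerate}
\end{lemma}

\subsection{The number of posteriors under transferable utility}\label{sec:count}

Reducing the support of a solution can destroy the span that its payments
require. So Carath\'eodory's theorem, applied to the virtual-surplus program,
does not bound the size of an optimal mechanism. The exact bound is as follows.

\begin{theorem}[Exact worst-case support]\label{thm:count}
Assume single crossing and Assumption S. If $\mathcal P_0$ has an optimal
mechanism, then it has one that induces at most
\[
\max\{2N-1,\ 3N-6\}
\]
posteriors. For every $N\ge2$, there is such an environment, with finite $A$, in
which an optimal mechanism exists and every optimal mechanism induces that many
posteriors.
\end{theorem}

To see where $3N-6$ comes from, start from an extreme solution. It can fail the
rank test only if at least two monotonicity constraints are slack, which lowers
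the count from $2N-1$ to $2N-3$. Each dimension added to its span then costs at
most one further posterior. In the hardest case, $N-3$ dimensions must be added.
The environment that attains this number relies on ties among solutions.

\subsection{Which depths occur}\label{sec:which}

\begin{prop}[Every depth occurs]\label{prop:all}
For every $N\ge3$ and $d\in\{1,\dots,N-2\}$, there is an environment of depth $d$
that has finite $A$ and satisfies single crossing and Assumption S.
\end{prop}

Consider all $N$-type environments that satisfy Assumptions S and R and have no
risk-neutral optimum. By Theorems \ref{thm:test} and \ref{thm:depth}, Observation
\ref{obs:finite} and Proposition \ref{prop:all}, the exponents of their losses
form exactly the set $\{1-2^{-d}:1\le d\le N-2\}$. This is so whether or not
single crossing is imposed. The exponents are not equally common, however.

\begin{prop}[Generic depth]\label{prop:generic}
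\leavevmode
\begin{enumerate}
\item Assume single crossing, and fix all primitives other than $b$. For
Lebesgue-almost every $b$ with $b_1<\dots<b_N$, the depth is $1$ or $\infty$.
\item Let $A$ be finite, and fix all primitives other than $p$. For every prior
outside a finite union of hyperplanes, the depth is $\infty$.
\end{enumerate}
\end{prop}

Part 2 supports the virtual-surplus method when allocations are finite. For a
generic prior, any solution becomes implementable once its posteriors are
suitably split. Example \ref{ex:main} is different because its period-2 action
varies continuously, so that every split is costly. There the depth is one for
all $N\ge3$ and all $c>1/4$.

\appendix

\section{Omitted results and proofs of Section \ref{sec:main}}\label{app:main}

Throughout, $0<r\le1$. The letter $C$ denotes a positive constant that depends
only on the primitives and may change from line to line. Let $\sigma>0$ be the
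smallest slack in the participation and incentive constraints at $\bar\xi$. We
use the bound of \citet{ho52}: if a finite system of linear equations and weak
inequalities has a solution, then the distance from any point to the solution
set is at most a constant times the largest violation at that point.

\begin{proof}[Proof of Theorem \ref{thm:test}]
The sets $F_k$ are convex and decreasing, so the subspaces $W_k$ are decreasing.
Therefore
\begin{equation}\label{eq:Fk}
F_k=\{(\tau,t)\in F_1:\ t\in W_{k-1}\}.
\end{equation}
If $F_k$ is nonempty, finitely many of its elements generate $W_k$. Their average
is an element
\begin{equation}\label{eq:maxspan}
\xi^k=(\tau^k,t^k)\in F_k\quad\text{with}\quad W(\tau^k)=W_k .
\end{equation}
An implementable solution belongs to every $F_k$, by induction and Observation
\ref{obs:rank}. So if one exists, then $d=\infty$. If $W_k=W_{k-1}$ for some
$k\ge1$, then $t^k\in W_{k-1}=W(\tau^k)$, and $\xi^k$ is implementable. Such a $k$
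exists when $d=\infty$. Together with Observation \ref{obs:nogap}, this proves
the equivalence.

Let $d<\infty$. By the above, $W_0\supsetneq W_1\supsetneq\dots\supsetneq W_d$, so
$\dim W_d\le N-d$. Bayes plausibility gives $\one\in W_d$. Suppose $\dim W_d=1$.
Then $\ell=\one$ almost surely under $\tau^d$, and the incentive constraints force
$t^d$ to be constant. So $\xi^d$ is implementable, a contradiction. Hence
$2\le N-d$.
\end{proof}

\paragraph{Reduction to a quadratic cost of risk:} Define
\[
G(r)=\inf\Big\{L(\xi)+\tfrac r2\E_\pi[x^2]:\ \pi\text{ is feasible in }
\mathcal P_0\text{ and has reduced form }\xi\Big\}.
\]
This is nonnegative, and it is finite because $\bar\xi$ is implementable.

We use the following operation twice. Take a mechanism $\pi$, not necessarily
feasible, with marginal $\tau$. Take any $t\in\R^N$, and put $\xi=(\tau,t)$ and
$g=\|t-\E_\pi[x\ell]\|$. Let $\epsilon>0$ satisfy $\epsilon\ge\sqrt r\,g$. By
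Observation \ref{obs:rank}, there is a mechanism $\bar\pi$ with marginal
$\bar\tau$ whose payments $\bar x$ satisfy
\begin{equation}\label{eq:topup}
\E_{\bar\pi}[\bar x\ell]=\bar t+\frac{t-\E_\pi[x\ell]}{\epsilon},\qquad
|\bar x|\le C\Big(1+\frac g\epsilon\Big)\le\frac C{\sqrt r}.
\end{equation}
The \emph{$\epsilon$-completion} of $(\pi,t)$ is the mechanism
$(\pi+\epsilon\bar\pi)/(1+\epsilon)$. Its reduced form is
$(\xi+\epsilon\bar\xi)/(1+\epsilon)$.

\begin{lemma}\label{lem:repair}
In this notation, if $\xi$ violates no constraint of $\mathcal H$ by more than
$e\ge0$, then
\[
G(r)\le L(\xi)+\tfrac r2\E_\pi[x^2]+C(e+\sqrt r\,g).
\]
\end{lemma}
\begin{proof}
If $e=g=0$, then $\pi$ itself is feasible. Otherwise, let
$\epsilon=e/\sigma+\sqrt r\,g$. The $\epsilon$-completion is feasible in
$\mathcal P_0$. Since $G(r)\ge0$,
\[
G(r)\le(1+\epsilon)G(r)\le L(\xi)+\tfrac r2\E_\pi[x^2]
+\epsilon\Big(L(\bar\xi)+\tfrac r2\E_{\bar\pi}[\bar x^2]\Big).
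\]
The last term is at most $C\epsilon$ by \eqref{eq:topup}.
\end{proof}

\begin{lemma}\label{lem:quadratic}
For each $\eta\in(0,\frac12)$ there is a constant $C_\eta$ such that, for all
small $r$,
\[
(1-2\eta)G(r)-C_\eta r\ \le\ V^*-V(r)\ \le\ (1+2\eta)G(r)+C_\eta r .
\]
\end{lemma}
\begin{proof}
\emph{Change of units.} Measure a payment $x$ by its utility cost
$y=-w_r(-x)$. Then
\[
x=y-\phi(ry)/r,\qquad\text{where }\phi(s)=s+w^{-1}(-s).
\]
The function $\phi$ is convex on the open interval $-w(\R)$, with
$\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$. So there are $s_0,c_0>0$, depending on
$\eta$, such that $[-s_0,s_0]$ lies in its domain and
\begin{equation}\label{eq:phi}
(1-\eta)\tfrac{s^2}2\le\phi(s)\le(1+\eta)\tfrac{s^2}2\ \text{ if }|s|\le s_0,
\qquad\phi(s)\ge c_0|s|\ \text{ if }|s|>s_0 .
\end{equation}
Write $\hat y=y$ if $|ry|\le s_0$, and $\hat y=0$ otherwise.

Since $|w''|\le Kw'$, we have $|w'(-rx)-1|\le K|w(-rx)|=Kr|y|$. We also have
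$|\log w'(rs-rx)-\log w'(-rx)|\le Kr|s|$. Hence $|w'(rs-rx)-1|\le Cr(1+|y|)$
whenever $|s|\le\max_{i,a}|u_i(a)|$. Integrating over $s$ from $0$ to $u_i(a)$
gives
\begin{equation}\label{eq:linear}
\big|w_r(u_i(a)-x)-(u_i(a)-y)\big|\le Cr(1+|y|).
\end{equation}

\emph{Lower bound.} Take a mechanism that is feasible in $\mathcal P_r$. Let
$\tau$ be its marginal, and put $t=\E[y\ell]$ and $\xi=(\tau,t)$. By
\eqref{eq:phi}, the principal's payoff falls short of $V^*$ by
\begin{equation}\label{eq:shortfall}
L(\xi)+\E[\phi(ry)]/r\ \ge\
L(\xi)+(1-\eta)\tfrac r2\E[\hat y^2]+c_0\E|y-\hat y| .
\end{equation}
By \eqref{eq:linear}, $\xi$ violates no constraint of $\mathcal H$ by more than
$Cr(1+\E|y|)$. Apply Lemma \ref{lem:repair} to the payments $\hat y$ and the
vector $t$, with $(1-2\eta)r$ in place of $r$. Here $g\le C\,\E|y-\hat y|$. Since
$L\ge0$ on $F_0$, we have $(1-2\eta)G(r)\le G((1-2\eta)r)$. Thus
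\[
(1-2\eta)G(r)\le L(\xi)+(1-2\eta)\tfrac r2\E[\hat y^2]
+Cr+Cr\,\E|\hat y|+C\sqrt r\,\E|y-\hat y| .
\]
Now $Cr\,\E|\hat y|\le\eta\frac r2\E[\hat y^2]+C^2r/(2\eta)$, and
$C\sqrt r\le c_0$ for small $r$. So the right side is at most the shortfall
\eqref{eq:shortfall} plus $C_\eta r$.

\emph{Upper bound.} Take a mechanism that is feasible in $\mathcal P_0$, with
payments $y$ and reduced form $\xi=(\tau,t)$, such that
$L(\xi)+\frac r2\E[y^2]\le G(r)+r$. Replace $y$ by $\hat y$. Then
\[
g=\|t-\E[\hat y\ell]\|\le C\min\{\E|y|,\ r\E[y^2]/s_0\}.
\]
Form the $\epsilon$-completion with
$\epsilon=C_1r(1+\E|y|)+\sqrt r\,g$, where $C_1$ is chosen below. Its reduced
form has slack at least $\sigma\epsilon/(1+\epsilon)$ in every participation and
incentive constraint. By \eqref{eq:topup}, for small $r$ all its payments are at
most $s_0/r$ in absolute value. We may therefore read them as utility costs and
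convert them into money.

By \eqref{eq:linear} and \eqref{eq:topup}, each constraint of $\mathcal P_r$ then
differs from the corresponding constraint of $\mathcal H$ by at most
\[
\frac{Cr(1+\E|y|+\epsilon+g)}{1+\epsilon}
\le\frac{C_2r(1+\E|y|+\epsilon)}{1+\epsilon},
\]
where $C_2$ does not depend on $C_1$. With $C_1=2C_2/\sigma$ and
$r\le\sigma/(2C_2)$, this is at most the slack. So the mechanism is feasible in
$\mathcal P_r$. By \eqref{eq:phi} and \eqref{eq:topup}, its payoff falls short of
$V^*$ by at most
\[
L(\xi)+(1+\eta)\tfrac r2\E[y^2]+C\epsilon .
\]
Finally, $C\epsilon\le Cr(1+\E|y|)+Cr^{3/2}\E[y^2]/s_0$. For small $r$, this is at
most $\eta\frac r2\E[y^2]+C_\eta r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
By Lemma \ref{lem:quadratic}, it suffices to show that $G(r)/\sqrt r\to\kappa$.

\emph{Upper bound.} For $f\in\R^N$, let $\gamma(f)$ be the infimum of
\[
\lambda\Big(L(\tau,t)+\tfrac12\E_\pi[x^2]\Big)
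\]
over $\lambda>0$, $(\tau,t)\in F_0$, and mechanisms $\pi$ with marginal $\tau$
such that $\lambda\E_\pi[x\ell]=f$. No relation between $x$ and $t$ is imposed.
The function $\gamma$ is nonnegative. It is finite, as one sees by using
$\bar\xi$. It is positively homogeneous, by scaling $\lambda$, and subadditive, by
mixing. By the Hahn--Banach theorem, $\gamma$ is the pointwise maximum of the
linear functions $\ip z\cdot$ that it dominates.

For such a $z$, take $\lambda=1$, any $(\tau,t)\in F_0$, and $x=\ip z\ell$. The
inequality $\ip zf\le\gamma(f)$ gives
$\E_\tau[\ip z\ell^2]\le L(\tau,t)+\frac12\E_\tau[\ip z\ell^2]$. So $z\in Z$, and
therefore $\gamma(f)\le\max_{z\in Z}\ip zf$.

Let $\xi^*=(\tau^*,t^*)\in F_1$ attain the minimum that defines $\kappa$, and fix
$\eta>0$. Choose $\lambda$, $\xi=(\tau,t)$ and $\pi$ as above for $f=t^*$, with
value at most $\kappa+\eta$. Put $\theta=\lambda\sqrt r$. With probability
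$1/(1+\theta)$, run $\tau^*$ with no payments. Otherwise, run $\pi$ with payments
$x/\sqrt r$. The expected payments are $t^*/(1+\theta)$. They are within
$\theta\|t\|$ of those of the feasible pair $(\xi^*+\theta\xi)/(1+\theta)$. Lemma
\ref{lem:repair} with $e=0$ gives
\[
G(r)\le\theta\Big(L(\xi)+\tfrac12\E_\pi[x^2]\Big)+C\sqrt r\,\theta\|t\|
\le(\kappa+\eta)\sqrt r+C\lambda\|t\|\,r .
\]
Hence $\limsup G(r)/\sqrt r\le\kappa$.

\emph{Lower bound.} For each $r$, take a mechanism that attains $G(r)$ to within
$r$, with reduced form $\xi_r=(\tau_r,t_r)$. By \eqref{eq:amgm},
$G(r)+r\ge\sqrt r\max_{z\in Z}\ip z{t_r}$. By the upper bound, $L(\xi_r)\to0$. So
the $\xi_r$ lie in a compact set, and their limit points lie in $F_1$. The
function $t\mapsto\max_{z\in Z}\ip zt$ is continuous, and so
$\liminf G(r)/\sqrt r\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
By Lemma \ref{lem:quadratic} with $\eta=\frac14$, it suffices to prove each
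statement for $G(r)$.

\emph{Part 1.} An optimal mechanism for $\mathcal P_0$ has zero loss and bounded
payments. So $G(r)=O(r)$.

\emph{Part 2.} Suppose $G(r_n)=O(r_n)$ along a sequence $r_n\to0$. Then there are
feasible mechanisms whose reduced forms $(\tau_n,t_n)$ have loss tending to zero
and whose payments have second moments bounded by some $M$. By the
Cauchy--Schwarz inequality, $\ip z{t_n}^2\le M\,\E_{\tau_n}[\ip z\ell^2]$ for all
$z$. A limit point $(\tau,t)\in F_1$ obeys the same inequality. So $t$ is
orthogonal to $W(\tau)^\perp$, and $(\tau,t)$ is implementable. This contradicts
$d<\infty$. Hence $G(r)/r\to\infty$.

For the upper bound, take $\xi^1,\dots,\xi^d$ from \eqref{eq:maxspan}, and let
$\xi^0=\bar\xi$. Then $t^{k+1}\in W_k=W(\tau^k)$ for $0\le k<d$. Put
\[
\delta=r^{2^{-d}},\qquad\epsilon_k=\delta^{2^{d-k}-1}\quad(0\le k\le d).
\]
Thus $\epsilon_d=1$, $\epsilon_0=r/\delta$, and
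$\epsilon_{k+1}^2/\epsilon_k=1/\delta$.

Run $\tau^k$ with probability proportional to $\epsilon_k$. In branch $d$, charge
nothing. In branch $k<d$, choose payments with expected payment vector
$(\epsilon_{k+1}/\epsilon_k)t^{k+1}$, to which we add $t^0$ when $k=0$. By
Observation \ref{obs:rank}, these payments can be bounded by
$C\epsilon_{k+1}/\epsilon_k$. The reduced form of the whole mechanism is
$\sum_k\epsilon_k\xi^k/\sum_k\epsilon_k$, which lies in $F_0$. Since $L(\xi^k)=0$
for $k\ge1$,
\[
G(r)\le\epsilon_0L(\bar\xi)+Cr\sum_{k<d}\frac{\epsilon_{k+1}^2}{\epsilon_k}
\le\frac{Cr}\delta=Cr^{1-2^{-d}} .
\]

\emph{Part 3.} Take a mechanism that is feasible in $\mathcal P_0$, with reduced
form $(\tau,t)$. Write $L=L(\tau,t)$ and $M=\E[x^2]$, and let
\[
D_k=\dist(t,W_k),\qquad J_k(\tau)=\E_\tau[\dist(\ell,W_k)^2].
\]

\emph{Step 1.} Project $t=\E[x\ell]$ onto $W_k^\perp$. The Cauchy--Schwarz
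inequality gives $D_k^2\le MJ_k(\tau)$.

\emph{Step 2.} There is $\lambda\in(0,1]$, independent of the mechanism, such
that $L\le\lambda$ implies $D_d\ge\lambda$. Otherwise, compactness would give an
element of $F_1$ with $t\in W_d$. By \eqref{eq:Fk}, it would lie in the empty set
$F_{d+1}$.

\emph{Step 3.} We claim that if $L\le1$, then
\[
J_1(\tau)\le CL,\qquad J_k(\tau)\le C(\sqrt L+D_{k-1})\quad(2\le k\le d).
\]
The first inequality follows from Assumption R, since the likelihood vectors in
$\Gamma$ lie in $W_1$.

For the second, let $Y\subseteq\Gamma$ be the finite set of vertices of the sets
$P\times\{a\}$ that make up $\Gamma$. Move each outcome to a nearest point of
$\Gamma$, breaking ties by a fixed order of these sets. This turns $\tau$ into a
distribution $\tau'$. Then split each posterior into the vertices of its
polytope, using a fixed triangulation and keeping the allocation. This turns
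$\tau'$ into a distribution $\hat\tau$ on $Y$.

Bayes plausibility, the constraints and $\Pi$ depend on $\tau$ only through the
expectations of $\ell_j$, $\ell_ju_i$ and $\ell_jv_j$. By Assumption R, the move
changes these by at most $C\sqrt L$. The split does not change them.

By \eqref{eq:Fk}, the elements of $F_k$ supported on $Y$ are the solutions of a
finite linear system. It consists of the requirement that the weights form a
Bayes plausible distribution, the constraints of $\mathcal H$, the inequality
$\Pi\ge V^*$, and $t\in W_{k-1}$. The system has a solution, which we obtain by
applying the move and the split to an element of $F_k$, whose loss is zero. The
pair $(\hat\tau,t)$ violates the system by at most $C(\sqrt L+D_{k-1})$. The
function $J_k$ is linear in the weights and vanishes on $F_k$. Hoffman's bound
therefore gives $J_k(\hat\tau)\le C(\sqrt L+D_{k-1})$.

Squared distance to $W_k$ is convex, so $J_k(\tau')\le J_k(\hat\tau)$. By
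Assumption R, $J_k(\tau)\le2J_k(\tau')+CL$. The claim follows.

\emph{Step 4.} Suppose $L\le\lambda$. Put $e_0=L$ and $e_k=D_k+\sqrt L$ for
$k\ge1$, so that $L\le e_k$ for all $k$. By Steps 1 and 3,
\[
e_k^2\le2MJ_k(\tau)+2L\le Be_{k-1}\quad(1\le k\le d),\qquad
\text{where }B=C(1+M).
\]
Thus $e_k/B\le(e_{k-1}/B)^{1/2}$. Iterating and using Step 2, we obtain
$\lambda\le e_d\le B^{1-2^{-d}}L^{2^{-d}}$. This is \eqref{eq:tradeoff}. If
$L>\lambda$, then \eqref{eq:tradeoff} holds for any $c_1\le\lambda$.

A sum of two nonnegative numbers is at least any weighted geometric mean of
them. So
\[
L+\tfrac r2(1+M)\ge L^{2^{-d}}\big(\tfrac r2(1+M)\big)^{1-2^{-d}}
\ge c_1^{2^{-d}}(r/2)^{1-2^{-d}} .
\]
Hence $G(r)\ge c_1^{2^{-d}}(r/2)^{1-2^{-d}}-r/2$. Together with part 2, this
proves part 3.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:finite}]
When $A$ is finite, $X$ is a finite union of sets $P_a\times\{a\}$, where $P_a$ is
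the polytope of beliefs at which $a_2$ is a best response to $a_1$. So
$\Gamma=\{(\mu,a)\in X:\ell\in W_1\}$ has the required form.

Given $(\tau,t)\in F_0$, split each outcome into the vertices of its polytope.
The resulting pair $(\hat\tau,t)$ is feasible and has the same loss $L$. Applied
to a solution, this shows that some solution is supported on the vertices. By
Hoffman's bound, $(\hat\tau,t)$ is within $CL$ of such a solution, and solutions
put no mass outside $\Gamma$. Thus $\hat\tau$ puts mass at most $CL$ outside
$\Gamma$.

Let $\beta(\mu,a)$ be the weight that the split of $(\mu,a)$ puts outside
$\Gamma$. If $\beta<1$, the conditional average of the other vertices is a point
of $\Gamma$ within $C\beta$ of $(\mu,a)$. If $\beta=1$, the same bound holds
because distances are bounded. Hence
$\E_\tau[\dist((\mu,a),\Gamma)^2]\le C\,\E_\tau[\beta]\le CL$.
\end{proof}

\section{Proofs of Section \ref{sec:count}}\label{app:count}

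\begin{proof}[Proof of Lemma \ref{lem:virtual}]
Put $\tilde t=t-\E_\tau[h\ell]$. Type $i$ gets $b_iQ_j-\tilde t_j$ from report
$j$. The adjacent incentive constraints read
\[
b_{i-1}(Q_i-Q_{i-1})\le\tilde t_i-\tilde t_{i-1}\le b_i(Q_i-Q_{i-1})
\qquad(i\ge2).
\]
They force $Q$ to be nondecreasing, and summing them yields all other incentive
constraints. Together with $\tilde t_1\le b_1Q_1$, they give $\tilde t\le TQ$. The
choice $\tilde t=TQ$ satisfies them. It also satisfies participation, because
every type can get $(b_i-b_1)Q_1\ge0$. Summation by parts gives
$\ip\one{TQ}=\ip\psi Q$, which is the claim about virtual surplus. If $Q$ is
strictly increasing, choose each increment of $\tilde t$ strictly between its
bounds and choose $\tilde t_1$ low enough. Then all constraints are strict.

For part 2, the vectors $\one$, $Q$ and $\E_\tau[h\ell]$ lie in $W(\tau)$. Also,
$TQ-\beta Q$ is constant if and only if $(b_i-\beta)(Q_i-Q_{i-1})=0$ for all
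$i\ge2$. Some $\beta$ achieves this if and only if $Q$ has at most one jump.
\end{proof}

\begin{lemma}[Enlarging the span of a vertex]\label{lem:support}
Let $P=\{\alpha\ge0:\sum_s\alpha_sg_s=g\}$, where finitely many vectors $g_s$ lie
in a space of dimension $m$. Let $\Lambda$ be a linear map on that space. For
$\alpha\in P$, put $U(\alpha)=\spn\{g_s:\alpha_s>0\}$ and
$k(\alpha)=\dim\Lambda U(\alpha)$. For any vertex $\alpha^0$ of $P$ and any
$\alpha^*\in P$, there is $\alpha\in P$ such that
\[
\supp\alpha\supseteq\supp\alpha^0,\qquad
\Lambda U(\alpha)\supseteq\Lambda U(\alpha^*),\qquad
|\supp\alpha|\le m+k(\alpha)-k(\alpha^0).
\]
\end{lemma}
\begin{proof}
Start at $\alpha=\alpha^0$. We enlarge the support while keeping
\[
|\supp\alpha|\le\dim U(\alpha)+k(\alpha)-k(\alpha^0).
\]
This holds at the start, because the vectors used by a vertex are linearly
independent.

Suppose that $\Lambda g_{s'}\notin\Lambda U(\alpha)$ for some
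$s'\in\supp\alpha^*$. Since $\sum_s\alpha^*_sg_s=g\in U(\alpha)$, the vector
$-g_{s'}$ is, modulo $U(\alpha)$, a nonnegative combination of the other $g_s$.
By Carath\'eodory's theorem for cones, there are vectors $(g_s)_{s\in J}$,
linearly independent modulo $U(\alpha)$, and numbers $\beta_s>0$ such that
$g_{s'}+\sum_{s\in J}\beta_sg_s\in U(\alpha)$.

Add a small multiple of these coefficients to $\alpha$, and offset the change by
adjusting the coordinates in $\supp\alpha$, which stay positive. The new point
lies in $P$. Its support grows by $|J|+1$, while $\dim U$ grows by $|J|$ and $k$
grows by at least one. The inequality is preserved. The process ends because $k$
is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}, upper bound]
The objective and the constraints of $\mathcal P_0$ involve finitely many
expectations. By Carath\'eodory's theorem, some optimal mechanism has finite
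support. Take one with the least number $n$ of posteriors, and suppose that
$n>2N-1$. We show that $n\le3N-6$.

Let $\ell^1,\dots,\ell^n$ be its likelihood vectors, with weights $\alpha^*_s>0$.
Let $W$ be their span and $\rho=\dim W$. Hold fixed the lottery over allocations
at each posterior, and let $q^s$ be the mean of $q$ under it. Any Bayes plausible
weights $\alpha$ define a distribution with $Q=\sum_s\alpha_sq^s\ell^s$, and
expected virtual surplus is linear in $\alpha$. By the minimality of $n$ and
Lemma \ref{lem:virtual}, we have:
\begin{quote}
$(*)$\quad Any solution with fewer than $n$ posteriors is not implementable. In
particular, its $Q$ takes at least three values.
\end{quote}
Write $\partial f=(f_i-f_{i-1})_{i\ge2}$, put
$g_s=(\ell^s,q^s\partial\ell^s)\in\R^N\times\R^{N-1}$, and let $\Lambda$ be the
projection onto $\R^N$.

\emph{Case 1: $\rho\le N-1$.} Let
$P=\{\alpha\ge0:\sum_s\alpha_sg_s=\sum_s\alpha^*_sg_s\}$. Since $\one\in W$, the
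$g_s$ lie in the space $W\times\partial W$ of dimension $2\rho-1$. On $P$, the
vector $Q$ is fixed up to an additive constant, and hence so is $TQ$. So every
point of $P$ is feasible. The strictly positive point $\alpha^*$ maximizes a
linear function over $P$, so that function is constant on $P$. Thus every point
of $P$ is a solution, and it is implementable if its likelihood vectors span $W$.

A vertex $\alpha^0$ of $P$ has at most $2\rho-1<n$ posteriors. By $(*)$, its $Q$
is not constant, so $k(\alpha^0)\ge2$. Lemma \ref{lem:support} gives an
implementable solution with at most $(2\rho-1)+\rho-2\le3N-6$ posteriors.

\emph{Case 2: $\rho=N$.} Introduce slack variables $\zeta=\partial Q$. The
feasible weights correspond to the polytope
\[
\Big\{(\alpha,\zeta)\ge0:\ \sum_s\alpha_sg_s-(0,\zeta)=(\one,0)\Big\},
\]
which is defined by $2N-1$ equations. The solutions form a face $P$, obtained by
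setting some variables to zero. Delete those variables, so that $P$ has the form
in Lemma \ref{lem:support}. Any point of $P$ with $k=N$ is implementable.

A vertex of $P$ has at most $2N-1<n$ posteriors. By $(*)$, at least two of its
slack variables are positive, and it has $k\ge2$.

Suppose some vertex has $k\ge3$. Lemma \ref{lem:support} gives a point of $P$ with
$k=N$ and at most $(2N-1)+N-3$ positive variables. At least two of these are slack
variables. Hence $n\le3N-6$.

Suppose instead that every vertex has $k=2$. The likelihood vectors of a vertex
then span $\spn\{\one,Q\}$. So its vectors $g_s$ lie in
$\spn\{\one,Q\}\times\spn\{\partial Q\}$, and $(0,\partial Q)$ lies in the span of
its slack columns. The columns of a vertex are linearly independent, so it has at
most two posteriors. The original solution is a mixture of vertices, so the spans
of the vertices add up to $\R^N$. Each span contains $\one$, so $N-1$ vertices
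suffice for this. Their average is an implementable solution with at most
$2N-2<n$ posteriors, which contradicts $(*)$.
\end{proof}

The lower bound and Proposition \ref{prop:all} use one construction. A
\emph{target} is a pair $(\ell^s,q^s)$ consisting of the likelihood vector of a
posterior $\mu^s$ and a number $q^s\ge0$.

\begin{lemma}[Prescribing the solutions]\label{lem:design}
Fix $p$, numbers $b_1<\dots<b_N$, a set $I\subseteq\{2,\dots,N\}$, and finitely
many targets whose $q^s$ are not all equal. Call weights $\alpha\ge0$
\emph{admissible} if $\sum_s\alpha_s\ell^s=\one$ and the vector
$Q=\sum_s\alpha_sq^s\ell^s$ is nondecreasing, with $Q_i=Q_{i-1}$ for $i\in I$.
Suppose that admissible weights exist. Then there is an environment with finite
$A$, satisfying single crossing and Assumption S, in which the solutions of
$\mathcal H$ are exactly the admissible distributions over targets, with $t=TQ$.
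\end{lemma}
\begin{proof}
Choose $f\in\R^N$ with $\ip fQ=\sum_{i\in I}(Q_i-Q_{i-1})$ for all $Q$. The
period-1 allocation is the index $s$ of a target. The period-2 action is
$j\in\{0,1,\dots,N\}$. Let
\[
u_i(s,0)=b_iq^s,\qquad v_i(s,0)=-(\psi_i+f_i)q^s,
\]
and, for $j\ge1$,
\[
u_i(s,j)=u_i(s,0)-2,\qquad v_i(s,j)=v_i(s,0)+\mathbb I\{i=j\}-\mu^s_j .
\]
Action $0$ is a best response if and only if $\mu_j\le\mu^s_j$ for all $j$, that
is, if and only if $\mu=\mu^s$. Relative to action $0$, any other action lowers
virtual surplus by at least one. So expected virtual surplus is at most
\[
-\sum_{i\in I}(Q_i-Q_{i-1})-\Pr(j\ne0),
\]
with equality if $j=0$ almost surely. For nondecreasing $Q$, expected virtual
surplus is thus at most zero, and it equals zero exactly at the admissible
distributions. Lemma \ref{lem:virtual} gives the solutions. Finally, full
disclosure with suitable lotteries over two values of $q^s$ produces a strictly
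increasing $Q$. So Assumption S holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}, lower bound]
Fix any $p$ and $b$. We apply Lemma \ref{lem:design} twice. The vectors $f$, $z$
and $z_j$ below are orthogonal to $\one$, and they are scaled so that all the
likelihood vectors are positive.

\emph{An environment that needs $2N-1$ posteriors.} Let $I=\{2,\dots,N\}$, and
let $z_1,\dots,z_{N-1}$ be a basis of $\one^\perp$. Take the targets
\[
\Big(\one-\sum_jz_j,\ \tfrac12\Big),\qquad(\one+z_j,\ 0),\quad(\one+2z_j,\ 1)
\quad(1\le j\le N-1),
\]
with weights $\beta$, $\alpha_j$ and $\alpha'_j$. Bayes plausibility requires
$\alpha_j+2\alpha'_j=\beta$, and a constant $Q$ requires $2\alpha'_j=\beta/2$. The
weights sum to one, so the admissible weights are unique and all positive. Since
$Q$ is constant, this solution is implementable.

\emph{An environment that needs $3N-6$ posteriors, for $N\ge3$.} Let
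$I=\{4,\dots,N\}$. Let $U$ be the three-dimensional space of vectors that are
constant on $\{3,\dots,N\}$. Choose a basis $\one,f,z$ of $U$ with $f_1<f_2<f_3$.
Extend it to a basis of $\R^N$ by $z_2,\dots,z_{N-2}$, and put
$z_1=z-\sum_{j\ge2}z_j$. Then $\one,f,z_1,\dots,z_{N-2}$ is a basis. A vector lies
in $U$ if and only if its coordinates along $z_1,\dots,z_{N-2}$ are all equal.

Take the target $(\one+f,1)$ and the following $N-2$ groups of targets:
\begin{align*}
\text{group }1:&\quad(\one-f+z_1,\ 0),\quad(\one-f-z_1,\ 0);\\
\text{group }j\ge2:&\quad(\one-f+z_j,\ 0),\quad(\one-f-z_j,\ \tfrac14),\quad
(\one-f+2z_j,\ \tfrac12).
\end{align*}
These are $1+2+3(N-3)=3N-6$ distinct posteriors.

Bayes plausibility requires weight $\frac12$ on the first target, total weight
$\frac12$ on the groups, and equal weights within group 1. For the weights
$(\alpha,\alpha',\alpha'')$ within a group $j\ge2$, it requires
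$\alpha-\alpha'+2\alpha''=0$. The $z_1$-coordinate of $Q$ is zero. So $Q\in U$ if
and only if all its $z_j$-coordinates are zero, that is, $\alpha'=4\alpha''$ in
each group $j\ge2$. The weights in such a group are then proportional to
$(2,4,1)$. Each group is thus used entirely or not at all.

For all such weights, $Q=\frac12(\one+f)+\theta(\one-f)$ with
$0\le\theta\le\frac14$. This vector is nondecreasing and takes three values, so
the weights are admissible. The vector $TQ$ lies in $U$. By Lemma
\ref{lem:virtual}, it does not lie in $\spn\{\one,Q\}=\spn\{\one,f\}$. So all its
$z_j$-coordinates are nonzero, and an implementable solution must use every
group. Conversely, a solution that uses every group has $W(\tau)=\R^N$, and it is
implementable.
\end{proof}

\section{Proofs of Section \ref{sec:which}}\label{app:which}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Let $p$ be uniform, let $b_i=i/(N+1)$, and let $I=\emptyset$. Identify $\R^N$
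with the polynomials in $b$ of degree at most $N-1$. For each $j=1,\dots,d$, take
one target with $q=1$ and likelihood vector proportional to $b^j$, and one with
$q=0$ and likelihood vector proportional to $1-b^j$.

After rescaling the weights, Bayes plausibility reads
$\sum_j[\alpha_jb^j+\beta_j(1-b^j)]=1$. This means that $\alpha_j=\beta_j$ and
$\sum_j\beta_j=1$. Then $Q=\sum_j\beta_jb^j$ is increasing. By Lemma
\ref{lem:design}, there is an environment whose solutions correspond to the
probability vectors $\beta$.

Summation by parts gives $(TQ)_i=b_iQ_i-\frac1{N+1}\sum_{k<i}Q_k$. The sum
$\sum_{k<i}k^n$ is a polynomial in $i$ with leading term $i^{n+1}/(n+1)$. So if
$Q$ has degree $n\in\{1,\dots,d\}$, then $TQ$ has degree exactly $n+1\le N-1$,
with leading coefficient $\beta_nn/(n+1)$.

Suppose $F_k$ consists of the $\beta$ supported on $\{1,\dots,m\}$, where $m\ge1$.
Then $W_k$ is the space of polynomials of degree at most $m$. So $F_{k+1}$
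consists of the $\beta$ supported on $\{1,\dots,m-1\}$. Since $m=d$ for $k=1$, the
set $F_d$ is a singleton and $F_{d+1}$ is empty.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
\emph{Part 1.} By Lemma \ref{lem:virtual}, $V^*$ is the maximum of
\[
\E_\tau[\ip{v(a)}\ell+h(a)]+\sum_kb_k(Q_k-Q_{k-1})\sum_{i\ge k}p_i
\]
over a set of distributions that does not depend on $b$. So $V^*$ is convex in
$b$, and hence differentiable almost everywhere. Each solution yields the
subgradient with coordinates $(Q_k-Q_{k-1})\sum_{i\ge k}p_i$. At a point of
differentiability, all solutions therefore have the same $Q$. Every solution
satisfies $t-TQ\in W_1$. So $F_2=F_1$ if $TQ\in W_1$, and $F_2$ is empty
otherwise. These two cases give $d=\infty$ and $d=1$.

\emph{Part 2.} The vertices of the best-response polytopes $P_a$ form a finite
set of posteriors that does not depend on $p$. Suppose that $p$ lies in no proper
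subspace of $\R^N$ spanned by some of them. Split the outcomes of any solution
into vertices. The result is again a solution. Its posteriors average to $p$, so
they span $\R^N$, and so do their likelihood vectors. It is therefore
implementable, and $d=\infty$.
\end{proof}

\section{Omitted examples}\label{app:examples}

\subsection{Calculations for Example \ref{ex:main}}

At belief $\mu$, the profile $\nu$ earns the seller
$\chi(\mu)-N\sum_j(\mu_j-\nu_j)^2$. So he chooses $\nu=\mu$. We have
$\chi(\mu)=\|\ell-\one\|^2$, $\psi_i=2b_i-1$ and $\ip\one\psi=0$. For
$q\in\{0,1\}$, let $\ell^q=\one+(2q-1)\psi/(4c)$. These vectors are strictly
positive because $c>1/4$. Completing the square, virtual surplus equals
\[
q\ip\psi\ell-c\|\ell-\one\|^2
=\tfrac12\ip\psi\ell+\frac{\|\psi\|^2}{16c}-c\|\ell-\ell^q\|^2 .
\]
The first term on the right has mean zero under every Bayes plausible
distribution. So the unique maximizer puts probability $\frac12$ on each
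$(\ell^q,q)$. It has $Q=\ell^1/2$, which is strictly increasing. By Lemma
\ref{lem:virtual}, it is the unique solution, Assumption S holds, and
\begin{equation}\label{eq:exloss}
L(\tau,t)\ge c\,\E_\tau\|\ell-\ell^q\|^2\quad\text{on }F_0,
\end{equation}
with equality at the best payments for $\tau$. Payoffs are Lipschitz in $\nu$, so
\eqref{eq:exloss} gives Assumption R. Also,
$W_1=\spn\{\one,\psi\}=\spn\{\one,Q\}$.

We next compute $Z$, which lies in $W_1^\perp$. Let $z\perp W_1$ and
$\|z\|^2\le2c$. Then
\[
\tfrac12\ip z\ell^2=\tfrac12\ip z{\ell-\ell^q}^2\le c\|\ell-\ell^q\|^2,
\]
and $z\in Z$ by \eqref{eq:exloss}. Conversely, let $z\in Z$. Split each $\ell^q$
evenly into $\ell^q\pm\eta z$, for small $\eta>0$. This leaves $Q$ unchanged, so
with the best payments the loss is $c\eta^2\|z\|^2$. Meanwhile,
$\frac12\E[\ip z\ell^2]=\frac12\eta^2\|z\|^4$. Hence $\|z\|^2\le2c$.

Therefore $\kappa=\sqrt{2c}\,\dist(TQ,W_1)$, where
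$(TQ)_i=\frac{i(i-1)}{8c(N-1)^2}$. For $i$ uniform on $\{1,\dots,N\}$, the
residual from regressing $i^2$ on $1$ and $i$ is
$(i-\frac{N+1}2)^2-\frac{N^2-1}{12}$. Its variance is $(N^2-1)(N^2-4)/180$. This
gives \eqref{eq:example}.

\subsection{Assumption R cannot be dropped}

\begin{example}[Other exponents]\label{ex:flat}
Fix $N\ge3$ and $\alpha>2$. In Example \ref{ex:main}, keep $v$ and the vectors
$\ell^q$, and let $u_i=b_iq+h$ with
\[
h(q,\nu)=-\chi(\nu)-q\ip\psi{N\nu}-\|N\nu-\ell^q\|^\alpha .
\]
Virtual surplus is now $-\|\ell-\ell^q\|^\alpha$. The optimal $\tau$ is unchanged,
so Assumption S holds and $d=1$.

Use the notation from the proof of Theorem \ref{thm:depth}, part 3. Jensen's
inequality gives $L\ge J_1(\tau)^{\alpha/2}$. Steps 1 and 2 of that proof do not
use Assumption R, and they give $MJ_1(\tau)\ge\lambda^2$ when $L\le\lambda$. So
$L\ge\min\{\lambda,(\lambda^2/M)^{\alpha/2}\}$. Hence $G(r)$ is at least a
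positive constant times $r^{\alpha/(\alpha+2)}$.

Conversely, let $z$ be the projection of $TQ$ onto $W_1^\perp$, and write
$TQ-z=\frac12(x_0\ell^0+x_1\ell^1)$. Split each $\ell^q$ evenly into
$\ell^q\pm\eta z$, and charge $h+x_q\pm1/\eta$. The expected payments are
$TQ+\E[h\ell]$, so the mechanism is feasible. It has $L=O(\eta^\alpha)$ and
$M=O(\eta^{-2})$. Taking $\eta=r^{1/(\alpha+2)}$ matches the lower bound.

By Lemma \ref{lem:quadratic}, $V^*-V(r)$ has exact order $r^{\alpha/(\alpha+2)}$.
As $\alpha$ ranges over $(2,\infty)$, the exponent ranges over $(\frac12,1)$.
\end{example}

\end{document}
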